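# Channels with Stationary Synchronization Errors: Sharp Conditions for Information Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-input channels whose insertions, deletions and substitutions are governed by a stationary state process and by a finite, input-driven register that forgets its initial value. The past of the state process is assumed to carry $o(k)$ bits about its next $k$ values, which holds for every finite-valued process. Morozov and Duman proved information stability when the state is an aperiodic irreducible finite Markov chain and the output lengths are bounded. We show that all channels driven by a given state process are information-stable if and only if the process is weakly mixing. In that case the strong converse also holds, with no condition on the output lengths. If the process is only ergodic, a finite logarithmic moment of the lengths suffices for information stability. This moment is sharp: for every process that is not weakly mixing and every moment of order $o(\log)$, some channel with that moment finite has positive mutual information capacity and zero coding capacity.

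## I. Introduction

In a channel with synchronization errors, each input symbol produces a word of random length, and the receiver sees only the concatenation of these words. Such insertion/deletion/substitution (IDS) channels model timing errors and DNA storage. The first question about any such model is whether it is information-stable, so that the limit of the normalized mutual information is achieved by codes.

Dobrushin [2] proved this for memoryless errors with finite mean output length. Ahlswede and Wolfowitz [3] added a strong converse for bounded lengths. Later capacity theorems cover intersymbol interference [4], a deletion channel followed by an indecomposable finite-state channel [5], and noisy duplication channels with Markov inputs (see [7]). Con and Ribeiro [6] treat input-correlated errors, under conditions that include linear output entropy and a small entropy cost for revealing block boundaries.

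The closest work is that of Morozov and Duman [1], where the errors are governed by a finite Markov chain that evolves independently of the input. They prove information stability if the chain is irreducible and aperiodic and the output lengths are bounded. They leave open the removal of the length bound and the case of input-dependent transitions. Their proof uses exponential mixing of the chain, and it reveals block boundaries to the receiver at negligible cost. Neither tool is available for general state processes and general lengths.

This paper determines what can replace those assumptions. We allow any stationary state process with sublinear predictive information, together with a finite register that depends on the input and forgets its initial value. Within this model we prove the following.

1. The mutual information capacity always exists (Theorem 1).
2. If the state process is weakly mixing, the channel is information-stable and has the strong converse property. No mixing rate and no moment of the output length is needed (Theorem 2).
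3. If it is ergodic and the output lengths have finite entropy, for example a finite logarithmic moment, the channel is information-stable (Theorem 3).
4. If it is not weakly mixing, it drives a channel that is not information-stable. This channel can have any prescribed moment of order $o(\log)$ finite (Theorem 4).

In particular, for an irreducible finite chain in steady state, one can delete either aperiodicity or the length bound from the theorem of [1], but not both. Indecomposable input-dependent transitions are a special case of Theorem 2. We do not claim to cover the unbounded input dependence allowed in [6].

For Theorem 2 we bound only the upper tail of the information density, where revealing boundaries is free. The bound matches the mean, and this forces concentration. For Theorem 4 we insert long lists of decoy words, among which the receiver cannot find the transmitted segment.

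Several ingredients are borrowed. Revealing block boundaries goes back to [2], and the guard intervals and much of the notation come from [1]. The tail arguments use the information-spectrum method [8]. Cycling through block phases is the device of Nedoma and Gallager [9, Sec. 9.8], also used in [12]. That exponentially many candidate positions can conceal a codeword is familiar from asynchronous communication [13].

Section II fixes the definitions, and Section III states general propositions, which are proved in the Appendix. Section IV presents the model and the theorems. Section V proves the positive results, Section VI constructs the unstable channels, and Section VII concludes.

## II. Preliminaries

### A. Notation

Logarithms are binary, and $h_2$ is the binary entropy function. The input alphabet $\mathcal X$ is finite, and $q=\log|\mathcal X|$. All other spaces are standard Borel. The set of finite words over $\mathcal Y$ is $\overline{\mathcal Y}$, the length of a word is $\mathbf N(y)$, and $\mathbf g$ denotes concatenation (gluing). A *factor* of a word is a contiguous subword.

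For a finite-valued $X$ with law $p$ and posterior $P(\cdot|y)$, the information density is
$$\mathbf i(X;Y)=\log\frac{P(X|Y)}{p(X)}.$$
We write $\mathbf i$ when $X$ and $Y$ are the whole channel input and output.

### B. Capacities and Information Stability

A channel sequence $V$ consists of channels $V_n$ with input sets $\mathcal X^n$. Let $\mathbf I(V_n)$ be the maximal mutual information of $V_n$. The *i-capacity* is $\mathbf I(V)=\lim\mathbf I(V_n)/n$, if the limit exists. The *c-capacity* $\mathbf C(V)$ is the supremum of the rates achievable with vanishing maximal error probability as $n\to\infty$.

The sequence is *information-stable* if $\mathbf I(V)$ exists and $\mathbf i/n\to\mathbf I(V)$ in probability for some sequence of input laws. By Feinstein's lemma and Fano's inequality, this implies $\mathbf C(V)=\mathbf I(V)$ (see [8]). The *strong converse* holds if the average error probability tends to $1$ for all codes of any fixed rate above $\mathbf C(V)$.

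We use four standard facts.

- **(F1)** A code of size $L$ has average error probability at least $\Pr[\mathbf i\le\log L-t]-2^{-t}$ for all $t>0$, where the input is uniform on the code [8].
- **(F2)** A finite-input channel $B$ has an output law $Q^*$ with $D(B(\cdot|x)\|Q^*)\le\mathbf I(B)$ for all $x$ [10].
- **(F3)** $\mathbf E_Pf\le D(P\|Q)+\log\mathbf E_Q2^f$ for bounded $f$ (the Donsker–Varadhan inequality).
- **(F4)** The negative part of $\log(dP/dQ)$ has $P$-expectation at most $1$.

For inputs in $\mathcal X^n$ we have $\Pr[\mathbf i>nq+t]\le\Pr[p(X)<2^{-nq-t}]\le2^{-t}$. Hence
$$\mathbf E(\mathbf i-nq)^+\le2.\tag{1}$$

### C. Weak Mixing

Let $S=(S_i)_{i\in\mathbb Z}$ be stationary, and let $T$ be the shift. The process is *weakly mixing* if
$$\frac1n\sum_{t=1}^n\left|\operatorname{Cov}(F,G\circ T^t)\right|\to0\tag{2}$$
for all square-integrable functions $F,G$ of $S$. It suffices to check the case $F=G$. Mixing implies weak mixing, which implies ergodicity. Ergodicity and weak mixing each pass to factors, and to the product with an independent i.i.d. process [11, Ch. 1].

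## III. Tails of the Information Density and Their Properties

The two propositions below apply to arbitrary channels.

**Proposition 1 (One tail suffices).** *Suppose that $J=\mathbf I(V)$ exists.*

*(a) If $\Pr[\mathbf i>n(J+\eta)]\to0$ for every $\eta>0$ and every sequence of input laws, then $V$ is information-stable and the strong converse holds.*

*(b) If for every $\eta>0$ some sequence of input laws satisfies $\limsup_n\Pr[\mathbf i<n(J-\eta)]\le\eta$, then $V$ is information-stable.*

**Proposition 2 (Side information).** *Let $X$ be finite-valued with law $p$, and let $t>0$.*

*(a) Let $Y$ be a function of $\hat Y$. Suppose that an event $\mathcal E$, a probability measure $Q$ and a function $L$ satisfy*
$$\Pr[\mathcal E,\ \hat Y\in d\hat y\mid X=x]\le2^{L(x,\hat y)}Q(d\hat y)\quad\text{for all }x.$$
*Then $\Pr[\mathbf i(X;Y)>L(X,\hat Y)+t]\le\Pr[\mathcal E^c]+2^{-t}$.*

*(b) Let $Z$ be countably valued, and suppose that $\sum_xp(x)2^{L(x,y,z)}\le1$ for all $y,z$. Then*
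$$\Pr[\mathbf i(X;Y)<L(X,Y,Z)-2t]\le2^{-t}+H(Z)/t.$$

Side information thus costs its entropy in the lower tail, and costs nothing in the upper tail.

## IV. State-Driven IDS Channels and the Main Theorems

### A. The $S$-IDS Channel Sequence

Let $S$ be a stationary state process, let $\mathcal M$ be a finite set of register values, and put $\mu=\log|\mathcal M|$. Let the $U_i$ be i.i.d. uniform on $[0,1]$. For measurable maps $W$ and $\phi$, the channel acts by
$$Y_i=W(S_i,M_i,x_i,U_i)\in\overline{\mathcal Y},\qquad M_{i+1}=\phi(S_i,M_i,x_i).$$
Each pair of a state and a register value therefore selects an arbitrary IDS channel.

The *initialization* $\rho$ is any conditional law of $M_1$ given $S$. The pair $(S,M_1)$, the noise $U$ and the input are independent. The channel $V_n[\rho]$ outputs only $\mathbf g(Y_1^n)$. The channel $V_{\tilde l|k}[\rho]$ has $l+k$ inputs and outputs only $\mathbf g(Y_{l+1}^{l+k})$.

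We call $V[\rho]$ an *$S$-IDS channel sequence* if the following two conditions hold.

**(A1) Sublinear predictive information.** $\gamma_k:=\sup_mI(S_{-m}^0;S_1^k)=o(k)$.

**(A2) Forgetting.** For $x\in\mathcal X^l$, the states $S_1^l$ define a map $M_1\mapsto M_{l+1}$. Let $\delta_l$ be the maximum over $x$ of the probability that this map is not constant. Then $\delta_l\to0$.

Condition (A1) holds whenever $H(S_1)<\infty$, since then $\gamma_k=H(S_1^k)-kh$, where $h$ is the entropy rate. Condition (A2) holds if there is no register, or if the register stores the last few inputs and quantized states.

A third condition is used only for Theorem 3.

**(A3) Finite length entropy.** $\mathbf N(W(S_1,m,x,U_1))$ has finite entropy for all $m,x$.

A finite logarithmic moment implies (A3), because $H(N)\le\mathbf E\log[(N+1)(N+2)]$ for every random nonnegative integer $N$.

### B. Guard Intervals, Boundaries and Block Sums

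**Proposition 3 (A fixed guard interval is negligible).** *For fixed $l$ and $\rho$,*
$$\mathbf I(V_{\tilde l|k}[\rho])-\mathbf I(V_{l+k}[\rho])=o(k).$$

*Proof.* Fix an input law. Put $Y'=\mathbf g(Y_1^l)$, $Y''=\mathbf g(Y_{l+1}^{l+k})$, $Y=\mathbf g(Y',Y'')$ and $Z=\min(\mathbf N(Y'),k)$. When $Z<k$, the pair $(Y,Z)$ determines $Y''$. Therefore
$$I(X;Y'')\le I(X;Y)+\log(k+1)+(l+k)q\Pr[Z=k].$$
The length of $Y'$ is at most $\sum_{i\le l}\max_{m,x}\mathbf N(W(S_i,m,x,U_i))$, a fixed finite random variable. So $\Pr[Z=k]\to0$ uniformly in the input law.

Conversely, $Y'$ is a function of $R=(S_1^l,M_1,X_1^l)$ and $U_1^l$, and $U_1^l$ is independent of $(X,Y'',R)$. Hence
$$I(X;Y)\le I(X;Y'',R)\le I(X;Y'')+I(X;S_1^l|Y'')+\mu+lq.$$
Since $S$ is independent of $X$,
$$I(X;S_1^l|Y'')\le I(S_1^l;Y''|X)\le I(S_1^l;S_{l+1}^{l+k},M_{l+1}|X)\le\gamma_k+\mu.$$
The claim follows from (A1). ∎

**Proposition 4 (Entropy of boundaries).** *Under (A3) there are numbers $\beta_d\to0$ with the following property for all large $d$. Take any input law and at most $2n/d$ disjoint intervals in $\{1,\dots,n\}$, each of length at most $d$. Then the vector $Z$ of their output lengths satisfies $H(Z)\le n\beta_d$.*

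*Proof.* Put $N_i=\mathbf N(Y_i)$ and
$$\pi(t)=\sum_{m,x}\Pr[\mathbf N(W(S_1,m,x,U_1))=t].$$
Then $\Pr[N_i=t]\le\pi(t)$. The series $\sum_t\pi(t)\log(e/\pi(t))$ converges, by (A3) and the subadditivity of $-a\log a$.

For large $d$ we have $\pi(t)\le1/e$ for all $t>d$. The entropy of $N_i1\{N_i>d\}$ is then at most $\sum_{t>d}\pi(t)\log(e/\pi(t))$. The vector $Z$ is determined by these $n$ variables and by the interval sums of $N_i1\{N_i\le d\}$. Each such sum takes at most $d^2+1$ values, so we may take
$$\beta_d=\sum_{t>d}\pi(t)\log\frac e{\pi(t)}+\frac2d\log(d^2+1).\qquad∎$$

For a partition of the input into consecutive blocks, $x^{(j)}$ denotes the $j$-th block and $Y^{(j)}$ its glued output.

**Proposition 5 (Concentration for every codeword).** *Let $S$ be weakly mixing. Fix a block length $k$ and a measurable $f:\mathcal X^k\times\overline{\mathcal Y}\to[0,b]$. Then $\Sigma=\sum_{j=1}^gf(x^{(j)},Y^{(j)})$ satisfies $\mathbf E|\Sigma-\mathbf E\Sigma|=o(g)$, uniformly over deterministic inputs $x$.*

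*Proof.* Fix $l$ and $m_0\in\mathcal M$, and discard the first $l$ blocks. Recompute each remaining block output, with the same states and noise, after resetting the register to $m_0$ at $l$ steps before that block. The result $\tilde Y^{(j)}$ differs from $Y^{(j)}$ with probability at most $\delta_l$.

Given $S$, the variables $f(x^{(j)},\tilde Y^{(j)})$ are independent. Their conditional means are $F_u\circ T^{(j-1)k}$, where $u\in\mathcal X^{l+k}$ lists the inputs involved and $\{F_u\}$ is a fixed finite family of bounded functions. The variance of their sum is therefore at most
$$gb^2+2g\sum_{t=0}^{gk}\sum_{u,v}\left|\operatorname{Cov}(F_u,F_v\circ T^t)\right|,$$
which is $o(g^2)$ by (2) and does not depend on $x$. Thus $\mathbf E|\Sigma-\mathbf E\Sigma|\le2b(g\delta_l+l)+o(g)$. Let $g\to\infty$ and then $l\to\infty$. ∎

### C. Main Theorems

In Theorems 1–3, $V[\rho]$ is an $S$-IDS channel sequence, so (A1) and (A2) are assumed.

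**Theorem 1 (Existence of i-capacity).** *The limit $\mathbf I(V[\rho])$ exists and has the same value $\mathbf I(V)$ for all $\rho$.*

**Theorem 2 (Weakly mixing states).** *If $S$ is weakly mixing, then for every $\rho$ the sequence $V[\rho]$ is information-stable, $\mathbf C(V[\rho])=\mathbf I(V)$, and the strong converse holds.*

**Theorem 3 (Ergodic states).** *If $S$ is ergodic and (A3) holds, then for every $\rho$ the sequence $V[\rho]$ is information-stable and $\mathbf C(V[\rho])=\mathbf I(V)$.*

**Theorem 4 (Sharpness).** *Let $S$ be a stationary process that satisfies (A1) and is not weakly mixing. Let $\psi\ge0$ be nondecreasing with $\psi(t)=o(\log t)$. Then there is an $S$-IDS channel sequence with $|\mathcal X|=4$ and $|\mathcal Y|=2$ such that*
$$\sup_{s,m,x}\mathbf E\,\psi\big(\mathbf N(W(s,m,x,U_1))\big)<\infty$$
*and $\mathbf C(V[\rho])=0<\mathbf I(V)$ for every $\rho$.*

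**Corollary 1.** *Let $S$ be stationary and satisfy (A1).*

*(a) All $S$-IDS channel sequences are information-stable if and only if $S$ is weakly mixing.*

*(b) All those whose output lengths have a finite logarithmic moment are information-stable if and only if $S$ is ergodic.*

### D. Scope of the Assumptions

*Finite-state channels.* Consider a kernel $P(dy,m'|m,x)$ with word outputs. Let the $S_i$ be i.i.d. tables with independent entries $S_i(m,x)\sim P(m'|m,x)$. Put $\phi(s,m,x)=s(m,x)$, and draw the output from its conditional law given $m,x,m'$. This represents the channel with a weakly mixing $S$ that satisfies (A1).

The channel is indecomposable if and only if, for some $r$ and each $x\in\mathcal X^r$, one final state is reachable from all initial states [9, Thm. 4.6.3]. At each time, choose for every state from which this target is reachable a possible successor with the same property. The tables make all these choices with positive probability. Hence $\delta_r<1$ and $\delta_{jr}\le\delta_r^j$, which gives (A2).

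Theorem 2 therefore covers all indecomposable finite-state IDS channels, with arbitrary output lengths and any initial distribution. The model of [1] is the case of input-independent transitions.

*Finite mean lengths.* If $\mathcal Y$ is finite and each $\mathbf N(W(S_1,m,x,U_1))$ has finite mean, then Theorems 1–3 hold without (A1). To see this, replace $S_i$ by the table $\big(W(S_i,m,x,U_i),\phi(S_i,m,x)\big)_{m,x}$. The table has finite entropy, and it defines the same channel and the same $\delta_l$. The new process inherits ergodicity or weak mixing from $S$.

*Neither (A1) nor (A2) can simply be deleted.* A frozen register can select between a perfect and a useless channel, which destroys stability. For (A1), let $S_i=(\xi_i,\xi_{i+1},\dots)$ with i.i.d. fair bits $\xi_i$. Let the output be $x_i\oplus\xi_i$, except in a register value that is possible only at time $1$, where the output is the single letter $S_1$. Starting in that value with probability $1/2$, independently of $S$, gives $\mathbf I=1/2$ and $\mathbf C=0$.

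## V. Proofs of the Capacity Theorems

### A. Proof of Theorem 1

Fix initializations $\rho,\rho'$, integers $1\le l\le k$, and $\eta>0$. We bound the information density of $V_n[\rho]$, under an arbitrary input law, in terms of the channel $B=V_{\tilde l|k}[\rho']$.

Let $\overline V_r$ be the channel $V_r$ with $M_1$ uniform and independent of $S$. Let $\overline Q_r$ be its output law under uniform input. Take $Q^*$ from (F2) for $B$, and define
$$Q=\frac{Q^*+\overline Q_k}2,\qquad f(x,y)=\log\Big(1+\frac{d\overline V_k(\cdot|x)}{dQ}(y)\Big).$$
The density is at most $2^{kq+1}$, so $0\le f\le kq+2$. Also $\mathbf E_Q2^{f(x,\cdot)}=2$.

Write $n=gk+r$ with $1\le r\le k$. Split the input into $g$ blocks of length $k$ and a last block of length $r$. Put
$$\hat Y=(Y^{(1)},\dots,Y^{(g+1)}),\qquad\Sigma=\sum_{j=1}^gf(X^{(j)},Y^{(j)}).$$

**Step 1. Domination by a product channel.** Let $P$ be the law of $S_1^n$, and let $\tilde P$ be the product of its block marginals. The chain rule and stationarity give $D(P\|\tilde P)\le g\gamma_k$. Define
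$$\mathcal E=\Big\{\log\frac{dP}{d\tilde P}(S_1^n)\le n\eta\Big\}.$$
By (F4) and Markov's inequality, $\Pr[\mathcal E^c]\le(g\gamma_k+1)/(n\eta)$.

Let $G(\cdot|s,m,x)$ be the law of a glued block output given the block's states, initial register value and inputs. Given $(S,M_1)$ and $X=x$, the block outputs are independent. Their joint law is dominated by
$$\bigotimes_{j=1}^{g+1}\ \sum_{m\in\mathcal M}G(\cdot|S^{(j)},m,x^{(j)}).$$
Integrating over $\mathcal E$, where $P\le2^{n\eta}\tilde P$, gives
$$\Pr[\mathcal E,\hat Y\in\cdot\,|X=x]\le2^{n\eta+(g+1)\mu}\ \bigotimes_{j=1}^g\overline V_k(\cdot|x^{(j)})\otimes\overline V_r(\cdot|x^{(g+1)}).$$
We have $\overline V_k(\cdot|x)\le2^{f(x,\cdot)}Q$ and $\overline V_r(\cdot|x)\le2^{kq}\overline Q_r$. Proposition 2(a) with $t=n\eta$ now gives
$$\Pr[\mathbf i>\Gamma+2n\eta]\le\frac{g\gamma_k+1}{n\eta}+2^{-n\eta},\qquad\Gamma:=\Sigma+(g+1)\mu+kq.\tag{3}$$

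**Step 2. The mean of $\Gamma$.** Fix $X=x$ and $2\le j\le g$. Restart the register $l$ steps before block $j$, drawing its value from $\rho'$ given the shifted state sequence. This changes $Y^{(j)}$ with probability at most $\delta_l$. The new output has law $B(\cdot|u)$, where $u$ lists the $l+k$ inputs involved. By (F3) and (F2),
$$\mathbf E_{B(\cdot|u)}f(x^{(j)},\cdot)\le D(B(\cdot|u)\|Q)+1\le\mathbf I(B)+2.$$
The $j$-th term of $\Sigma$ therefore has mean at most $\mathbf I(B)+2+\delta_l(kq+2)$. Consequently,
$$\mathbf E[\Gamma|X=x]\le nJ_{l,k}+O(1),\qquad J_{l,k}:=\frac{\mathbf I(B)+\mu+4}k+q\delta_l,\tag{4}$$
where the $O(1)$ term is bounded uniformly in $n$ and $x$.

**Step 3. Passing to the limit.** Since $\Gamma\ge0$,
$$\mathbf i\le\Gamma+2n\eta+nq\,1\{\mathbf i>\Gamma+2n\eta\}+(\mathbf i-nq)^+.$$
Taking expectations and using (1), (3) and (4), we obtain
$$\limsup_n\frac{\mathbf I(V_n[\rho])}n\le J_{l,k}+2\eta+\frac{q\gamma_k}{k\eta}.$$
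Take the lower limit in $k$, using (A1) and Proposition 3. Then let $l\to\infty$ and $\eta\to0$. This yields
$$\limsup_n\mathbf I(V_n[\rho])/n\le\liminf_n\mathbf I(V_n[\rho'])/n.$$
Since $\rho$ and $\rho'$ are arbitrary, the theorem follows. ∎

### B. Proof of Theorem 2

We keep the same notation. By Proposition 5 and (4), $\Pr[\Gamma>n(J_{l,k}+\eta)]\to0$ for every sequence of input laws. Together with (3), this gives
$$\limsup_n\Pr[\mathbf i>n(J_{l,k}+3\eta)]\le\frac{\gamma_k}{k\eta}.$$
Choose $l$ with $q\delta_l<\eta$. By Theorem 1 and Proposition 3, $J_{l,k}\le\mathbf I(V)+\eta$ for all large $k$. Letting $k\to\infty$ shows that
$$\Pr[\mathbf i>n(\mathbf I(V)+4\eta)]\to0.$$
Proposition 1(a) completes the proof. ∎

### C. Proof of Theorem 3

An ergodic process need not be ergodic under the shift by one block. We therefore place the blocks so that all phases occur equally often.

**Step 1. The input law.** Fix $l,k\ge1$ and $m_0\in\mathcal M$, and put $d=l+k$. Let $B$ be $V_{\tilde l|k}$ started at $m_0$. Let $p$ be optimal for $B$, with posterior $P(x|y)$. On the support of $p$, define
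$$h(x,y)=\log\frac{1+P(x|y)/p(x)}2.$$
Then
$$-1\le h(x,y)\le-\log p(x),\qquad\sum_xp(x)2^{h(x,y)}\le1,\qquad\mathbf Eh\ge\mathbf I(B)-1,\tag{5}$$
where the expectation is under $p$ and $B$.

Let $a$ be the largest integer with $d(ad+1)\le n$. For $0\le r<d$ and $0\le j<a$, place a block on the $d$ positions that follow position $r(ad+1)+jd$. There are $g=ad$ blocks, with $g\le n/d$ and $g/n\to1/d$. Fill the blocks independently according to $p$, and put a fixed letter in all other positions. Call the last $k$ positions of a block its *core*.

**Step 2. A law of large numbers.** Let $\Sigma$ be the sum over all blocks of $h$, evaluated at the block's input and the glued output of its core. Define $\tilde\Sigma$ in the same way, with the register reset to $m_0$ at the start of each block. For every block input, the reset changes the core output with probability at most $\delta_l$. By (5),
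$$\mathbf E|\Sigma-\tilde\Sigma|\le g\delta_l(1+H(p))\le n\delta_l(1+q).\tag{6}$$

Given $S$, the terms of $\tilde\Sigma$ are bounded and independent. Their conditional means are $F\circ T^{r(ad+1)+jd}$, for one bounded function $F$ with $\mathbf EF=\mathbf Eh$. By the ergodic theorem for $T^d$, the averages $a^{-1}\sum_{j<a}F\circ T^{jd}$ converge in $L^1$ to a $T^d$-invariant function $F^*$.

Since $T$ preserves the measure and $F^*\circ T^{r(ad+1)}=F^*\circ T^r$, it follows that
$$\frac{\tilde\Sigma}g\to\frac1d\sum_{r<d}F^*\circ T^r=\mathbf Eh\quad\text{in }L^1.\tag{7}$$
The equality holds because the sum is $T$-invariant and $S$ is ergodic.

**Step 3. Removing the boundaries.** Let $Z$ list the output lengths of the $g$ cores and of the $g$ gaps that precede them. Each gap has length at most $l+1\le d$, so Proposition 4 gives $H(Z)\le n\beta_d$ for large $d$.

The channel output and $Z$ determine all core outputs. By (5) and the independence of the input blocks, Proposition 2(b) applies with $L=\Sigma$. Take $t=n\eta$ there, and use (5)–(7):
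$$\limsup_n\Pr\Big[\frac{\mathbf i}n<\frac{\mathbf I(B)-1}d-4\eta\Big]\le\frac{\beta_d+(1+q)\delta_l}\eta.$$
Choose $l$ and then $k$ large. The right side becomes at most $\eta$. By Theorem 1 and Proposition 3, we may also arrange $(\mathbf I(B)-1)/d\ge\mathbf I(V)-\eta$. Since $\eta$ is arbitrary, Proposition 1(b) completes the proof. ∎

## VI. Channels That Are Not Information-Stable

The channel of Theorem 4 erases a data bit whenever the transmitter guesses a state-dependent sign incorrectly. Without weak mixing, some guessing strategy beats $1/2$ in the long run with positive probability, although no strategy does so on average. We then add insertions that hide the long segments on which the guesses were not good enough.

The hiding rests on the following estimate.

**Proposition 6 (A word among decoys).** *Let $\mathcal D$ be a finite set, and let $\nu,\nu'$ be independent and uniform on $\{1,\dots,K\}$. For $w\in\mathcal D$, let $P_w$ be the law of a list consisting of $\nu$ independent uniform elements of $\mathcal D$, then $w$, then $\nu'$ more such elements. Let $P_*$ be the average of the $P_w$. Then $P_w$ and $P_*$ are within total variation distance $\sqrt{|\mathcal D|/K}$.*

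*Proof.* Given $\nu+\nu'$, the position of $w$ is uniform on a set of some size $L$. Moreover, $\mathbf E[1/L]=(2K-1)/K^2\le2/K$. The likelihood ratio $dP_w/dP_*$ equals $|\mathcal D|/L$ times the number of these $L$ positions that hold $w$. Under $P_*$ the entries are i.i.d. uniform, so this ratio has conditional variance at most $|\mathcal D|/L$. The Cauchy–Schwarz inequality gives the claim. ∎

### A. Proof of Theorem 4

**Step 1. The base channel.** Call $F$ a *window function* if it depends only on $\chi(S_{-r}),\dots,\chi(S_0)$, for some $r$ and some finite-valued $\chi$. Window functions are dense in $L^2$. The upper limit of the average in (2) with $G=F$ is continuous in $F\in L^2$, and it is positive for some $F$. Hence there is a window function $F$ with $\mathbf EF=0$ and $|F|\le1$ whose autocovariance $c(t)$ satisfies
$$\limsup_n\frac1n\sum_{t=1}^nc(t)^2>0.$$

Let $\xi_i\in\{\pm1\}$ be conditionally independent given $S$, with means $F\circ T^i$. An input letter is a pair $(\sigma_i,a_i)\in\{\pm1\}\times\{0,1\}$. The base output is
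$$z_i=\begin{cases}a_i,&\sigma_i=\xi_i,\\ ?,&\text{otherwise.}\end{cases}$$
The register stores the last $r$ quantized states, so (A2) holds. For every input and every $\rho$, each position after the first $r$ is erased with probability exactly $1/2$.

The *test input* consists of i.i.d. fair bits $a_i$ and an independent copy $\sigma$ of the process $\xi$. With it we initialize the register by the true past states, so that $z$ extends to a two-sided stationary process. By the ergodic theorem, $\zeta=\lim n^{-1}\sum_{i\le n}\sigma_i\xi_i$ exists almost surely. It satisfies $\mathbf E\zeta=0$ and
$$\mathbf E\zeta^2=\lim_n\frac1{n^2}\sum_{i,i'\le n}(\mathbf E\xi_i\xi_{i'})^2\ge\limsup_n\frac1n\sum_{1\le t\le n/2}c(t)^2>0.$$

Let $e_t$ be the fraction of erasures in $z_1^t$, so that $e_t\to(1-\zeta)/2$. For some $\kappa\in(0,1/6)$, the shift-invariant event
$$\mathcal A=\{\lim e_t<\tfrac12-3\kappa\}$$
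has probability $\alpha>0$. Fix $\varepsilon\in(0,1/2)$ with $\varepsilon+h_2(\varepsilon)<\alpha/2$. Note that
$$\theta(t):=\sup_{t'\ge t}\Pr[\mathcal A,\ e_{t'}>\tfrac12-3\kappa]\to0.$$

**Step 2. The insertions.** We work over the letters $0,1,?$ and *markers* $\#_1,\#_2,\dots$. The actual output is the image under a fixed binary prefix code. This encoding is injective on words and commutes with gluing, so it changes neither capacity.

After each $z_i$, independently of everything else, the channel inserts a *burst of level $j$* with probability $1/n_j$, for $j\ge1$. With the remaining probability it inserts nothing. We put $n_0=1$ and require $n_j\ge4n_{j-1}$. A burst of level at least $j$ then has probability at most $2/n_j$, and no burst is inserted with probability at least $1/2$.

The levels are defined recursively. Let $b_j\ge1$ be an integer bounding the lengths of all bursts of level below $j$. The *$j$-score* of a word is the sum, over all occurrences of marker-free factors of length $b_j$, of
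$$1\{\text{the factor begins with }?\}-\tfrac12+2\kappa.$$
Let $\mathcal D_j$ be the set of words over $\{0,1,?,\#_1,\dots,\#_{j-1}\}$ that have length at most $n_j(b_j+1)$ and positive $j$-score. It contains the word of $b_j$ erasures. A burst of level $j$ is
$$\#_j\,w_1\,\#_j\,w_2\cdots\#_j\,w_\nu\,\#_j,$$
where $\nu$ is uniform on $\{1,\dots,j^2|\mathcal D_j|\}$ and the $w_i$ are independent and uniform on $\mathcal D_j$.

We have $|\mathcal D_j|\le(j+3)^{n_j(b_j+1)}$. A base letter followed by a level-$j$ burst therefore has encoded length at most $2^{C_jn_j}$, where $C_j$ does not depend on $n_j$. Put $c_j=8b_j4^{b_j}/\kappa^2$, and choose the integer $n_j$ so large that
$$\frac{2+c_j}{\sqrt{n_j}}+\theta(\sqrt{n_j})\le\varepsilon2^{-j},\qquad\frac{\psi(2^{C_jn_j})}{n_j}\le2^{-j}.\tag{8}$$
The second inequality can be met because $\psi=o(\log)$. Summing it over $j$ proves the moment condition of the theorem.

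**Step 3. The score of a true segment.** Let $u<v$ be consecutive positions among those followed by a burst of level at least $j$. Call the output strictly between these two bursts a *$j$-piece*. It consists of $z_{u+1}^v$ with bursts of lower level inserted.

Condition on $z$, $u$ and $v$. Put $t=v-u$, and let $e$ be the fraction of erasures in $z_{u+1}^v$. We claim that the score of the piece satisfies
$$\begin{aligned}e\le\tfrac12-3\kappa&\ \Longrightarrow\ \Pr[j\text{-score}>0]\le c_j/t,\\ e\ge\tfrac12-\kappa&\ \Longrightarrow\ \Pr[j\text{-score}\le0]\le c_j/t.\end{aligned}\tag{9}$$

A burst of lower level begins and ends with a marker and has length at most $b_j$. So no marker-free factor of length $b_j$ meets it. The factors counted in the score are exactly the runs of $b_j$ base letters that no burst interrupts.

Each run is uninterrupted with the same probability $\omega\ge2^{-b_j}$, and disjoint runs are independent. The score therefore has variance at most $2b_jt$, and its mean is within $\omega b_j$ of $\omega t(e-\frac12+2\kappa)$.

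If $t\ge2b_j/\kappa$, then in both cases of (9) the mean has the required sign and absolute value at least $\omega t\kappa/2$. Chebyshev's inequality gives (9). For smaller $t$ we have $c_j/t>1$, and (9) is trivial.

**Step 4. The i-capacity is positive.** Use the test input. Let the receiver delete every output letter that lies in a factor $\#_jw\#_j$ with $w\in\mathcal D_j$, for any $j$. This removes all bursts and leaves a subsequence of $z_1^n$. A base letter $z_i$ is deleted only if, for some $j$, it lies in a $j$-piece of positive $j$-score.

Extend the bursts to all of $\mathbb Z$. The interval $(u,v]$ of the $j$-piece containing $z_i$ is independent of $z$. It is shorter than $\sqrt{n_j}$ with probability at most $2/\sqrt{n_j}$. By stationarity, the invariance of $\mathcal A$, (9) and (8),
$$\Pr[\mathcal A,\ z_i\text{ is deleted}]\le\sum_j\Big(\frac2{\sqrt{n_j}}+\theta(\sqrt{n_j})+\frac{c_j}{\sqrt{n_j}}\Big)\le\varepsilon.$$

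Let $Z$ consist of the indicator of $\mathcal A$ and the indicators of the $n$ events on the left. Then $H(Z)\le1+nh_2(\varepsilon)$. On $\mathcal A$, the output $Y$ and $Z$ determine every undeleted $z_i$ together with its index. The data bits are i.i.d. and fair, so
$$I(X;Y)\ge I(a_1^n;Y,Z)-H(Z)\ge n\,\mathbf E[1_{\mathcal A}(1-e_n)]-n\varepsilon-nh_2(\varepsilon)-1.$$
By Theorem 1, $\mathbf I(V)$ exists and does not depend on $\rho$. It is at least $\alpha/2-\varepsilon-h_2(\varepsilon)>0$.

**Step 5. The c-capacity is zero.** Fix $\rho$ and $R>0$, and choose $\eta\in(0,1/4)$ with $2\eta\log3<R$. Consider any code of length $n=n_j$ with $L\ge2^{nR}$ equiprobable messages. Let $\mathcal G$ be the event that both of the following hold:

- Exactly two bursts have level at least $j$. Both have level $j$, and they follow positions $u\le\eta n$ and $v\ge n-\eta n$.
- The $j$-piece $w$ between them belongs to $\mathcal D_j$.

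The first condition has probability at least $\lfloor\eta n\rfloor^2n^{-2}(1-2/n)^n$, which tends to $\eta^2\exp(-2)$. Condition on it, on $u,v$ and on the message. The erasure fraction in $z_{u+1}^v$ has mean $\frac12+o(1)$, so it is at least $\frac12-\kappa$ with probability at least $\kappa-o(1)$.

In that case (9) shows that $w$ has positive score with probability at least $1-2c_j/n_j$, which tends to $1$ by (8). The length of $w$ is at most $n_j(b_j+1)$. Thus
$$\liminf_j\Pr[\mathcal G]\ge\kappa\eta^2\exp(-2).\tag{10}$$

Now condition on $\mathcal G$, the message, $z$, $u$, $v$ and $w$. The two bursts and the piece between them form a single $\#_j$-separated list with law $P_w$. By Proposition 6, replacing $w$ with an independent uniform element of $\mathcal D_j$ changes the output law by at most $1/j$ in total variation.

The resulting output law $Q_\tau$ depends only on $\tau=(z_1^u,z_{v+1}^n)$, which takes at most $n^23^{2\eta n}$ values. If $\mathcal R_1,\dots,\mathcal R_L$ are the decoding regions, then
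$$\Pr[\mathcal G,\ \text{correct decoding}]\le\frac1j+\frac1L\sum_{m=1}^L\sum_\tau Q_\tau(\mathcal R_m)\le\frac1j+\frac{n^23^{2\eta n}}{2^{nR}}\to0.$$
By (10), the error probability stays bounded away from zero along the lengths $n_j$. No positive rate is achievable. ∎

### B. Proof of Corollary 1

Part (a) follows from Theorems 2 and 4. The "if" direction of (b) follows from Theorem 3.

If $S$ is not ergodic, some $\{0,1\}$-valued window function $F$ has a nonconstant limiting time average. Consider the binary channel that erases position $i$ exactly when $F\circ T^i=1$. Its output lengths equal $1$, and uniform inputs give $\mathbf I\ge1-\mathbf EF$.

For some $\kappa>0$, with probability bounded away from zero, at most $n(1-\mathbf EF-\kappa)$ bits are unerased. For each such erasure pattern, at most $2^{n(1-\mathbf EF-\kappa)}$ messages can be decoded correctly. Hence $\mathbf C<\mathbf I$. ∎

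### C. A Two-State Example

Let $S$ be the stationary chain that alternates between $+1$ and $-1$. In Step 1 of the proof of Theorem 4 we may take $F=S_0$, so no register is needed. The result is an IDS channel governed by an irreducible two-state Markov chain, with $\mathbf C=0<\mathbf I$.

Keep its two state channels and replace the transition matrix by any irreducible aperiodic one. Theorem 2 then restores information stability. Alternatively, keep the periodic chain and retain only finitely many burst levels. Theorem 3 then restores it.

## VII. Summary and Conclusions

For state processes with sublinear predictive information and registers that forget their initial value, weak mixing is exactly the property that makes every driven IDS channel information-stable. It also gives the strong converse. Under a finite logarithmic moment of the output lengths, the exact property is ergodicity, and no moment of order $o(\log)$ can replace the logarithmic one.

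These characterizations concern all channels driven by a given process. They do not decide the stability of an individual channel whose lengths have infinite entropy and whose state process is ergodic but not weakly mixing. That question is left open.

## Appendix: Proofs of the General Propositions

*Proof of Proposition 1.* Put $\Delta_n=\mathbf i/n-J$.

(a) By (1), $\mathbf E\Delta_n^+\le\eta+q\Pr[\Delta_n>\eta]+2/n$ for every $\eta>0$. So $\mathbf E\Delta_n^+\to0$. For optimal input laws we also have $\mathbf E\Delta_n\to0$. Therefore
$$\mathbf E|\Delta_n|=2\mathbf E\Delta_n^+-\mathbf E\Delta_n\to0,$$
which gives information stability and $\mathbf C(V)=J$. For codes of rate $R>J$, apply (F1) with $t=n(R-J)/2$. The hypothesis shows that their error probability tends to $1$.

(b) A diagonal argument gives one sequence of input laws for which $\Delta_n^-\to0$ in probability. By (F4), $\mathbf E\Delta_n^-\le\eta+J\Pr[\Delta_n<-\eta]+1/n$ for every $\eta>0$. So $\mathbf E\Delta_n^-\to0$. Since $\limsup\mathbf E\Delta_n\le0$, we obtain
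$$\mathbf E|\Delta_n|=\mathbf E\Delta_n+2\mathbf E\Delta_n^-\to0.\qquad∎$$

*Proof of Proposition 2.* (a) Write $Y=\varphi(\hat Y)$, and choose the posterior to be a probability vector at every $y$. Then
$$\mathbf E\big[1_{\mathcal E}\,2^{\mathbf i(X;Y)-L(X,\hat Y)}\big]\le\int\sum_xP(x|\varphi(\hat y))\,Q(d\hat y)=1.$$
Markov's inequality gives the claim.

(b) Conditioning on $(Y,Z)$ gives $\mathbf E\,2^{L-\mathbf i(X;Y,Z)}\le1$. Hence $\mathbf i(X;Y,Z)<L-t$ has probability at most $2^{-t}$.

Next, $P(X|Y)\ge P(X|Y,Z)P(Z|Y)$, so
$$\mathbf i(X;Y,Z)-\mathbf i(X;Y)\le-\log P(Z|Y).$$
The right side is nonnegative and has mean at most $H(Z)$. It exceeds $t$ with probability at most $H(Z)/t$. Adding the two bounds proves the claim. ∎
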